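# WHICH SHAPING REWARDS CAN BE LEARNED FROM OUTCOMES? METRIC ENTROPY WITH BRANCHING, LINEAR WIDTH WITHOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agentic reinforcement learning often trains a policy on a turn-level reward that is itself learned from outcome labels. Practical methods learn this reward from independent rollouts, since restarting from an intermediate state (branching) is expensive. However, when environment feedback is random, a reward that predicts outcomes well can induce a poor policy. This paper determines when a good reward can be found. Suppose that some reward in a given class induces the optimal policy, that the reference policy has bounded coverage, and that a black-box solver optimizes turn-level rewards. For every reward class, we characterize the worst-case cost of learning up to polynomial factors. With branching, the cost is the metric entropy of the class. Without branching, it is the Kolmogorov width, the dimension of the smallest linear space that approximates the class. The lower bound applies to every upper-level algorithm and needs only two turns and two actions. Thus, in the worst case, independent rollouts can learn only those reward classes that a linear model of polynomial size could replace. The gap is exponential already for a single threshold neuron.

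## 1 INTRODUCTION

An LLM agent alternates between its own actions and feedback from tools, and it is usually graded once, at the end. To obtain denser supervision, PRIME (Cui et al., 2025) and iStar (Liu et al., 2026) fit a dense reward to outcome labels and train the policy on it. BARS (Anonymous, 2026) treats this loop as a bilevel problem and proves that an idealized hypergradient method reaches a stationary point of the fitting loss.

Two questions remain. The first is whether a learned reward induces a good policy, which stationarity does not imply. The second concerns data. The hypergradient of BARS involves conditional expectations at intermediate states. Estimating them calls for *branching*, that is, sampling several continuations from one state. The authors of BARS consider this too costly and substitute averages over independent rollouts. It is unknown whether a better loss, a learned critic, or any other device can take the place of branching.

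This paper answers both questions in a model where outcome labels are counted and the lower level is a black-box solver for turn-level rewards. The difficulty is random feedback. A reward and the outcome can be correlated because the agent's action moves both, or because chance moves both. Only the first kind of correlation matters for the induced policy. Branching separates the two. Without branching, the learner must train on a reward to find out what it does, and we show that it must do so about once per linear dimension of the class. We make three contributions.

**1. Learning with Branching.** The cost of finding a near-optimal policy is governed by the metric entropy of the reward class (Theorem 1). For a finite class $\mathcal R$, $\tilde O(C^*T^4\log|\mathcal R|/\epsilon^2)$ rollouts suffice, where $T$ is the horizon and $C^*$ measures coverage of the optimal policy. No value class is needed.

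**2. Learning without Branching.** The cost is governed by the Kolmogorov width $W$ of the class. One algorithm succeeds with $W+2$ solver calls (Theorem 2). Our main result is that, for every class, every algorithm needs $\Omega(\delta^2W)$ calls to a solver of accuracy $\delta$ (Theorem 3). The two widths are taken at polynomially related scales.

**3. Characterization and Separation.** These bounds give necessary and sufficient conditions for polynomial cost in both models (Corollary 1). A majority vote over an unknown subset of $p$ features costs $\mathrm{poly}(p)$ with branching and $2^{\Omega(p)}$ without (Corollary 2).

## 2 RELATED WORK

**Reward Shaping and Bilevel RL.** Ng et al. (1999) identify the shaping terms that preserve optimal policies, and Singh et al. (2009) pose reward design as an outer optimization. Hypergradient methods for this problem come with stationarity guarantees. Thoma et al. (2024) assume rollouts from arbitrary state-action pairs. Kudo et al. (2026) avoid repeated state visits by learning a critic, and BARS avoids them with group averages. We study global optimality, and our lower bound covers every upper-level rule.

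**Learning from Outcome Labels.** Jia et al. (2025) and Chen et al. (2025) obtain sample bounds logarithmic in the size of the reward class. They assume that some reward in the class sums to the conditional mean of the label given the trajectory, so that regression applies. We assume only that some reward induces the optimal policy. Our results show that, under random feedback, this change can raise the cost exponentially.

**The Value of Resets.** Resets give an exponential advantage for linear $Q^*$ with an action gap (Wang et al., 2021; Li et al., 2021). Jia et al. (2023) and Krishnamurthy et al. (2025) compare access models for policy classes. Mhammedi et al. (2024) use resampling to estimate Bellman errors, at a cost of order $\epsilon^{-4}$. Our branching test borrows that idea and adds Levin's multiscale allocation (Goldreich, 2017). To our knowledge, no earlier work characterizes the value of resets for every reward class.

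**Statistical Queries.** Duality for $L^1$ approximation underlies lower bounds for agnostic learning with statistical queries (Feldman, 2012; Dachman-Soled et al., 2015; Diakonikolas et al., 2021). We use this duality, together with the familiar device of states that never repeat (Foster et al., 2022). The new ingredients are an environment that reduces every solver call to a correlation query, and an algorithm showing that the resulting bound is polynomially tight.

## 3 PRELIMINARIES

We consider a finite, layered, undiscounted MDP with $T$ turns. The state $s_1$ is a random prompt. At turn $t$ the agent takes an action $a_t$, and the next state $s_{t+1}\sim P(\cdot|s_t,a_t)$ includes the feedback. States may be full histories. At the end, a label $R\in[0,1]$ is drawn from a law that depends on $s_{T+1}$. The reference policy $\pi_{\rm ref}$ has full support and reaches every state. We write $P^\pi$ for the law of the trajectory $y$ under $\pi$.

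A turn-level reward is a function $g(s,a,s')$, and $g(y)$ is its sum along $y$. We regard $R$ as a reward paid at the last turn. For $\beta\in(0,1]$, define
$$J_g(\pi)=E_\pi[g(y)]-\beta\,\mathrm{KL}(P^\pi\|P^{\pi_{\rm ref}}),\qquad \pi_g=\arg\max_\pi J_g(\pi).\tag{1}$$
The task objective is $J=J_R$, with maximizer $\pi^*$.

Let $Q_g$ and $V_g$ be the value functions of $\pi_{\rm ref}$ for the reward $g$, and let $A_g=Q_g-V_g$. The advantage $A_g$ is linear in $g$. We use two standard identities:
$$J_g(\pi_g)-J_g(\pi)=\beta\,\mathrm{KL}(P^\pi\|P^{\pi_g}),\tag{2}$$
$$E_\pi[g(y)]-E_{\pi_{\rm ref}}[g(y)]=\sum_{t=1}^TE_\pi[A_g(s_t,a_t)].\tag{3}$$

Let $\nu_\pi$ be the law of $(s_t,a_t)$ under $\pi$ at a uniformly random turn, and let $\nu=\nu_{\pi_{\rm ref}}$. The environment has *coverage* $C$ if $\nu_\pi\le C\nu$ for all $\pi$. It has *single-policy coverage* $C^*$ if $\nu_{\pi^*}\le C^*\nu$.

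## 4 PROBLEM FORMULATION

### 4.1 Reward classes and their sizes

The reward model reads a summary $z_t=z(s_t,a_t,s_{t+1})$ of each turn, with values in a finite set $\mathcal Z$. A reward class $\mathcal R$ is any nonempty set of functions $r:\mathcal Z\to[0,1]$. Let $D$ be the law of $z_t$ under $\pi_{\rm ref}$ at a uniformly random turn. We take $D$ to have full support.

Constant shifts of a reward do not affect the policy, so we measure distances in the seminorm
$$\|f\|=\min_{b\in\mathbb R}E_D|f-b|.$$
The pair $(\mathcal R,D)$ has two classical sizes at scale $\rho>0$.

- The **metric entropy** $H(\rho)$ is the logarithm of the largest size of a subset of $\mathcal R$ whose pairwise distances exceed $\rho$. Such a largest subset is a $\rho$-net of $\mathcal R$.
- The **Kolmogorov width** $W(\rho)$ is the least dimension of a linear space of functions that comes within $\rho$ of every $r\in\mathcal R$.

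The entropy is at most the width times a logarithm (Claim 2), but it can be exponentially smaller.

### 4.2 The bilevel learning problem

**Assumption 1.** *Some $r^*\in\mathcal R$ induces the optimal policy, that is, $\pi_{r^*}=\pi^*$.*

Let $\mathcal E(T,C)$ be the family of environments with horizon $T$, coverage $C$ and summary law $D$ that satisfy Assumption 1. The number of states is unrestricted.

**The lower level.** A *$\delta$-solver* receives any turn-level reward $g(s,a,s')\in[-1,1]$ and returns the full table of a policy $\pi$ with $J_g(\pi)\ge J_g(\pi_g)-\delta$. The reward need not lie in $\mathcal R$ or be a function of the summary. The solver has no access to outcome labels.

**The upper level.** The learner knows $\mathcal R$, $D$, $\pi_{\rm ref}$, the summary map and the numerical parameters. It does not know the transitions or the law of the label. It adaptively makes at most $n$ solver calls, collects at most $M$ labelled rollouts with actions of its choice, and outputs a policy $\hat\pi$. The budgets $n$ and $M$ are uniform over the family.

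A *branch-free* learner starts every rollout from a prompt, and it may reuse prompts as in group sampling. A *branching* learner may also start from any state it has visited. For $\epsilon\in(0,1]$, a learner is *$\epsilon$-accurate* on a family if
$$E[J(\pi^*)-J(\hat\pi)]\le\epsilon$$
for every environment in the family and every $\delta$-solver.

**Remark (distinctions from prior works).** BARS includes the outcome reward in its lower level. If a solver can optimize that reward accurately at no charge, then zero shaping is already optimal. We therefore charge for labels and let the solver work with the learned reward.

We also judge a reward by its policy instead of its fit. To see the difference, take one turn, a uniform reference action $a\in\{\pm1\}$, and a fair coin $b\in\{\pm1\}$ as feedback. Let $P(R=1)=\frac12+\frac{a+3b}{8}$. The reward $a/8$ induces $\pi^*$, while $(7b-a)/8$ induces a policy worse than $\pi_{\rm ref}$. The cross-entropy loss with logit $r$ equals $E[\log(2\cosh(r/2))-(R-\frac12)r]$. Under every policy, it is at least $\log2-\frac1{64}$ for the first reward and at most $\log 2-\frac3{16}$ for the second. The loss thus selects the wrong reward, whether or not it accounts for the response of the policy.

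## 5 ALGORITHMS AND GUARANTEES

Both of our algorithms look for a reward $r$ whose *residual advantage* $e_r=A_{R-r}$ is small. The reason is the following form of the identifiability theorem for regularized RL (Cao et al., 2021).

**Lemma 1.** *A reward $r$ satisfies $\pi_r=\pi^*$ if and only if $e_r\equiv0$. Hence $e_r=A_{r^*}-A_r$ under Assumption 1.*

### 5.1 Learning with branching

A residual advantage can be small at many states or large at a few. Algorithm 1 tests all magnitudes with about the same budget for each.

> **Algorithm 1** Branching test
>
> **Input:** a finite set $\mathcal F\subseteq\mathcal R$, a precision $\alpha=2^{-L}$ with integer $L\ge1$, and a failure probability $\eta$.
>
> 1. Set $\Lambda=\lceil\log(2(L+1)|\mathcal F|/\eta)\rceil$.
> 2. For each scale $\tau\in\{1,\frac12,\dots,\alpha\}$, repeat the following two steps $\Lambda\tau^2/\alpha^2$ times.
>    - **Branch.** Follow $\pi_{\rm ref}$ from a new prompt to a uniformly random turn $t$. Draw $a,a'$ independently from $\pi_{\rm ref}(\cdot|s_t)$. After each action, run $m=\lceil8\tau^{-2}\log(2/\alpha^2)\rceil$ independent continuations under $\pi_{\rm ref}$.
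>    - **Flag.** Flag $r\in\mathcal F$ if the two averages of $R-\sum_{i\ge t}r(z_i)$ differ by more than $2T\tau$.
> 3. Keep the rewards with at most $10\Lambda$ flags at every scale. If there are none, keep an arbitrary reward.

**Lemma 2.** *Suppose that $r^\circ\in\mathcal F$ has $E_\nu[e_{r^\circ}^2]\le2T^2\alpha^2$. Algorithm 1 uses $O(\Lambda L^2/\alpha^2)$ rollouts. With probability at least $1-\eta$, it keeps $r^\circ$, and every kept $r$ has $E_\nu[e_r^2]\le1288(L+1)T^2\alpha^2$.*

**Theorem 1.** *The following hold for branching learners.*

*(a) One solver call with $\delta=\epsilon/4$ and $\tilde O\big(CT^4(1+H(\rho))/\epsilon^2\big)$ rollouts suffice for $\epsilon$-accuracy on $\mathcal E(T,C)$, where $\rho=\tilde\Theta(\epsilon^2/(CT^4))$.*

*(b) Every learner that is $\epsilon$-accurate on $\mathcal E(2,2)$ has $M\ge H(12\sqrt{\epsilon/\beta})-1$, even with unlimited calls to an exact solver.*

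*(c) If $2\le|\mathcal R|<\infty$, then $\epsilon$-accuracy is attainable under Assumption 1 and single-policy coverage $C^*$. It takes $\tilde O(C^*T^4\log|\mathcal R|/\epsilon^2)$ rollouts and $O(T^2\log|\mathcal R|/\epsilon^2)$ calls with $\delta=\epsilon/4$.*

### 5.2 Learning without branching

A branch-free learner cannot compare two actions at a state that it sees only once. It can let the solver make the comparison, because training on a small multiple of $g$ reveals $A_g$. By linearity, it is enough to do this for a spanning set of the class.

**Lemma 3.** *Let $\rho\le1$, $d=W(\rho)$ and $B=2(d+1)^2/\rho$. There are $k\le d+1$ functions $g_i:\mathcal Z\to[-1,1]$ such that every $r\in\mathcal R$ has coefficients $w_i(r)$ with*
$$\sum_i|w_i(r)|\le B,\qquad E_D\Big|r-\sum_iw_i(r)g_i\Big|\le2\rho.$$

**Lemma 4.** *Let $|g|\le1$, $0<u\le1/(4T)$ and $\delta\le\beta u^4$. Let $\pi$ be the answer of a $\delta$-solver to the reward $(\beta u/T)g$. Then $\psi=\frac Tu\big(\frac{\pi}{\pi_{\rm ref}}-1\big)$ satisfies $E_\nu|\psi-A_g|\le12Tu$.*

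Algorithm 2 uses these estimates in a minimum-distance selection (Devroye & Lugosi, 2001).

> **Algorithm 2** Branch-free reward selection
>
> **Input:** a scale $\rho$. Let $g_i,w_i,B$ be as in Lemma 3, let $u=\rho/(12B)$, and let $\mathcal F$ be a $4\rho$-net of $\mathcal R$ of size $e^{H(4\rho)}$.
>
> 1. **Probe.** Obtain $\psi_i$ from $g_i$ by Lemma 4. Set $\hat A_r=\sum_iw_i(r)\psi_i$.
> 2. **Form tests.** For $r,r'\in\mathcal F$, set $\chi_{r,r'}=\mathrm{sign}(\hat A_{r'}-\hat A_r)$ and $\bar\chi_{r,r'}(s,a)=\chi_{r,r'}(s,a)-E_{a'\sim\pi_{\rm ref}(\cdot|s)}\chi_{r,r'}(s,a')$.
> 3. **Roll out.** Let $\hat\mu(r,r')$ be the average of $(R-r(y))\frac1T\sum_t\bar\chi_{r,r'}(s_t,a_t)$ over $M$ independent rollouts of $\pi_{\rm ref}$.
> 4. **Select.** Choose $\hat r\in\mathcal F$ to minimize $\max_{r'}\hat\mu(r,r')$, and return the solver's policy for $\hat r$.

**Theorem 2.** *Let $\rho=\epsilon/(300CT^2)$ and $d=W(\rho)$. Algorithm 2 is $\epsilon$-accurate on $\mathcal E(T,C)$ with*
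$$n\le d+2,\qquad M=\tilde O\Big(\frac{(d+1)C^2T^4}{\epsilon^2}\Big),\qquad\delta=\beta\Big(\frac{\rho^2}{24(d+1)^2}\Big)^4.$$

Algorithm 2 spends one training run on each linear dimension of the class. Our main theorem says that no algorithm avoids this dependence, for any class.

**Theorem 3.** *Let $(\mathcal R,D)$ be arbitrary and let $d=W(8\epsilon+8\sqrt{\beta\epsilon})$. Consider a branch-free learner that is $\epsilon$-accurate on $\mathcal E(2,2)$.*

*(a) Whatever its rollout budget $M$, it has $n\ge\delta^2d/8$.*

*(b) Suppose instead that the solver is exact but returns no table. The learner may sample rollouts from $\pi_g$, and may output $\pi_g$, for any turn-level rewards $g$ with $|g|\le1$. Then $M\ge4\beta^2\epsilon^2d-1$.*

Theorem 3 places no restriction on the loss, the gradient estimator, the use of critics, or the amount of computation. In the hard environment, the action shifts the summary law along a hidden direction $h$, and it changes the means of $r^*$ and $R$ by the same amount. The feedback noise cancels the resulting correlation, so under $\pi_{\rm ref}$ the summary and the label are independent. The solver helps only when it is given a reward correlated with $h$. If the width is large, the learner is unlikely to submit one. All proofs are in Appendix A.

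## 6 CONSEQUENCES

Define the *cost* of a learner as $M+n+1/\delta$. Call a sequence of pairs $(\mathcal R_p,D_p)$ *learnable* if $\epsilon$-accuracy on $\mathcal E(T,C)$ is attainable at cost $\mathrm{poly}(p,T,C,1/\beta,1/\epsilon)$.

**Corollary 1.** *A sequence is learnable with branching if and only if $H_p(\rho)\le\mathrm{poly}(p,1/\rho)$. It is learnable without branching if and only if $W_p(\rho)\le\mathrm{poly}(p,1/\rho)$.*

**Corollary 2.** *Let $D$ be uniform on $\{\pm1\}^p$, and let $\mathcal R$ consist of the rewards $r_S(z)=\mathbf 1\{\sum_{i\in S}z_i>0\}$ with $|S|$ odd. On $\mathcal E(2,2)$, accuracy $\epsilon=1/(144^2p)$ costs $\mathrm{poly}(p)$ with branching and $2^{\Omega(p)}$ without, for every $\beta\in(0,1]$. For the parity rewards $\frac12(1+\prod_{i\in S}z_i)$, the same holds with $\epsilon=1/96^2$.*

Residual advantages also have a direct relation to the hypergradient. Let $A^\pi_g$ be the unregularized advantage under $\pi$. For a differentiable family $r_\theta$, define
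$$\mathcal L(\theta;\pi)=\frac1{2\beta}\sum_tE_\pi\big[A^\pi_{R-r_\theta}(s_t,a_t)^2\big].$$
Up to scale, this is the on-policy version of the quantity that Algorithm 1 tests.

**Proposition 1.** *Without Assumption 1, $\nabla_\theta J(\pi_{r_\theta})=-\nabla_\theta\mathcal L(\theta;\pi)\big|_{\pi=\pi_{r_\theta}}$.*

For this loss, the gradient taken with the policy held fixed is already the full hypergradient of the task objective. The identity is a rearrangement of the hypergradient formula of Thoma et al. (2024). A one-step version is known in variational inference (Richter et al., 2020).

## 7 CONCLUSION

This paper characterizes which reward classes can be learned from outcome labels with a black-box lower level under random feedback. With branching, the relevant size is metric entropy, as in supervised learning under a fixed distribution (Benedek & Itai, 1991). Without branching, it is linear dimension. In the worst case, no upper-level objective can make up for replacing branches with independent rollouts.

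## A PROOFS

Throughout, $\langle f,h\rangle=E_D[fh]$.

### A.1 Proof of Lemma 1 and preliminary results

We have $J(\pi)-J_r(\pi)=E_\pi[R-r(y)]$. If $e_r\equiv0$, this difference is constant in $\pi$ by (3), so $\pi_r=\pi^*$.

Conversely, if $\pi_r=\pi^*$, the difference is constant by (2). Apply (3) to the policy that plays $a$ at $s$ and follows $\pi_{\rm ref}$ elsewhere. This gives $P^{\pi_{\rm ref}}(s)\,e_r(s,a)=0$, and every state has positive probability. □

For $f:\mathcal Z\to\mathbb R$, both $E_\nu|Q_f|$ and $E_\nu|V_f|$ are at most $T\,E_D|f|$. Constants have zero advantage, so
$$E_\nu|A_f|\le2T\|f\|.\tag{4}$$
If $r$ takes values in $[0,1]$, every return of $R-r$ lies in $[-T,1]$. In particular, $|e_r|\le2T$.

**Claim 1.** *Let $r$ take values in $[0,1]$, and let $\hat\pi$ be the answer of a $\delta$-solver to $r$, with $\delta\le1$. Then $J(\pi^*)-J(\hat\pi)$ is at most $3T$, and it is also at most*
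$$\delta+2T\min\Big\{C\,E_\nu|e_r|,\ \sqrt{C\,E_\nu[e_r^2]}\Big\}.$$

*Proof.* Since $J_r(\pi^*)\le J_r(\hat\pi)+\delta$, the gap is at most $\delta+E_{\pi^*}[R-r(y)]-E_{\hat\pi}[R-r(y)]\le3T$. By (3), the difference of expectations equals $T(E_{\nu_{\pi^*}}e_r-E_{\nu_{\hat\pi}}e_r)$. Coverage bounds each term, either directly or after Jensen's inequality. □

**Claim 2.** *For $\rho\le\frac12$, $H(4\rho)\le W(\rho)\log(1+1/\rho)$.*

*Proof.* Take rewards with pairwise distances above $4\rho$, and replace each by a $\rho$-approximation in a space of dimension $W(\rho)$. The approximations have seminorm at most $\frac12+\rho\le1$ and pairwise distances above $2\rho$. In the quotient by constants, the balls of radius $\rho$ around them are disjoint and lie in a ball of radius $1+\rho$. Comparing volumes proves the claim. □

### A.2 Proof of Lemma 2

At a branch point $(s,a,a')$, put $\Delta_r=(e_r(s,a)-e_r(s,a'))/(2T)\in[-1,1]$. Advantages have mean zero at each state, so $E[\Delta_r^2]=E_\nu[e_r^2]/(2T^2)$.

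The difference of the two averages, divided by $2T$, is a mean of $m$ independent variables in $[-1,1]$ with expectation $\Delta_r$. By Hoeffding's inequality, it deviates from $\Delta_r$ by more than $\tau/2$ with probability at most $2e^{-m\tau^2/8}\le\alpha^2$.

**Step 1: the reward $r^\circ$ is kept.** We have $E[\Delta_{r^\circ}^2]\le\alpha^2$. Its flag probability at scale $\tau$ is therefore at most
$$\alpha^2+P(|\Delta_{r^\circ}|>\tau/2)\le5\alpha^2/\tau^2.$$
Its expected number of flags is at most $5\Lambda$. By the Chernoff bound, it gets more than $10\Lambda$ flags with probability at most $e^{-\Lambda}$.

**Step 2: rewards with heavy tails are removed.** Suppose that $P(|\Delta_r|>2\tau)\ge40\alpha^2/\tau^2$. Then $r$ is flagged with probability at least $20\alpha^2/\tau^2$, so its expected number of flags is at least $20\Lambda$. It gets at most $10\Lambda$ flags with probability at most $e^{-\Lambda}$.

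**Step 3: summing over scales.** The failure events in Steps 1 and 2 have total probability at most $2(L+1)|\mathcal F|e^{-\Lambda}\le\eta$. Outside them, every kept $r$ satisfies
$$E[\Delta_r^2]\le4\alpha^2+\sum_\tau16\tau^2P(|\Delta_r|>2\tau)\le644(L+1)\alpha^2.$$
Multiplying by $2T^2$ gives the stated bound. Each of the $L+1$ scales uses $(2m+1)\Lambda\tau^2/\alpha^2=O(\Lambda L/\alpha^2)$ rollouts. □

### A.3 Proof of Theorem 1

**Part (a).** Let $\eta=\epsilon/(12T)$, and choose the least $L\ge1$ for which $\alpha=2^{-L}$ satisfies
$$288\,T^2\alpha\sqrt{C(L+1)}\le\epsilon.$$
Let $\mathcal F$ be a $\rho$-net of size $e^{H(\rho)}$, where $\rho=\alpha^2/2$. Some $r^\circ\in\mathcal F$ is within $\rho$ of $r^*$. By Lemma 1 and (4), $E_\nu[e_{r^\circ}^2]\le2T\cdot2T\rho=2T^2\alpha^2$.

Run Algorithm 1. On the event of Lemma 2, every kept reward has
$$T\sqrt{C\,E_\nu[e_r^2]}\le36\,T^2\alpha\sqrt{C(L+1)}\le\epsilon/8.\tag{5}$$
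Return the solver's policy for any kept reward. By Claim 1, the expected gap is at most $\delta+\epsilon/4+3T\eta\le\epsilon$.

**Part (b).** Let $\mathcal P\subseteq\mathcal R$ be a largest set with pairwise distances above $12\sqrt{\epsilon/\beta}$. For each $r\in\mathcal P$, build an environment with one prompt.

- Turn 1 has a single action. The feedback is a pair of independent draws $z^+,z^-\sim D$, and the summary is $z_1=z^+$.
- At turn 2 the agent chooses $a\in\{+,-\}$, with uniform reference policy. The summary $z_2$ equals $z^a$ with probability $\beta$, and is otherwise a new draw from $D$.
- The label is Bernoulli with mean $r(z_2)$.

This environment lies in $\mathcal E(2,2)$ with $r^*=r$. Its optimal policy plays $+$ with probability $\sigma(r(z^+)-r(z^-))$, where $\sigma$ is the sigmoid.

Put $\mathrm{dist}(\pi,\pi')=E|\pi(+|s_2)-\pi'(+|s_2)|$. Since $\sigma'\ge1/6$ on $[-1,1]$, distinct $r,r'\in\mathcal P$ with difference $f=r-r'$ satisfy
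$$\mathrm{dist}(\pi_r,\pi_{r'})\ge\tfrac16E|f(z^+)-f(z^-)|\ge\tfrac16\|f\|>2\sqrt{\epsilon/\beta}.$$
By (2) and Pinsker's inequality, the gap of $\hat\pi$ is at least $2\beta\,\mathrm{dist}(\hat\pi,\pi_r)^2$. With probability at least $1/2$ the gap is at most $2\epsilon$, and then $\hat\pi$ determines $r$.

Neither the transitions nor the exact solver depend on $r$. Once all randomness other than the labels is fixed, the learner has at most $2^M$ possible outputs. Summing the success probabilities over $r$ gives $|\mathcal P|/2\le2^M$, which proves the claim.

**Part (c).** Run Algorithm 1 as in part (a), with $\mathcal F=\mathcal R$ and with $C^*$ in place of $C$. Condition on the event that $r^*$ is kept and that (5) holds with $C^*$. We then play a game between rewards and policies, following Syed & Schapire (2007).

At round $k$, let $r_k$ be the average of the kept rewards under exponential weights, and let $\pi_k$ be the solver's answer to $r_k$. Draw $y_k$ from $\pi_k$ and $y_k'$ from $\pi_{\rm ref}$. Assign each reward the loss $\ell_k(r)=r(y_k)-r(y_k')\in[-T,T]$.

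Over $K$ rounds, exponential weights has regret at most $T\sqrt{2K\log|\mathcal R|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). For $K=\lceil32T^2\log|\mathcal R|/\epsilon^2\rceil$, this is at most $K\epsilon/4$. Output $\pi_k$ for a uniformly random $k$.

Write $G(\pi,r)=J_r(\pi)-J_r(\pi_{\rm ref})$. By Lemma 1, $G(\pi,r^*)=J(\pi)-J(\pi_{\rm ref})$. Hence
$$\begin{aligned}J(\pi^*)-J(\pi_k)={}&[G(\pi^*,r^*)-G(\pi^*,r_k)]+[G(\pi^*,r_k)-G(\pi_k,r_k)]\\&+[G(\pi_k,r_k)-G(\pi_k,r^*)].\end{aligned}$$
The first bracket equals $T\,E_{\nu_{\pi^*}}[e_{r_k}]$, which is at most $\epsilon/8$ by (5) and averaging. The second is at most $\delta$. The third is the conditional mean of $\ell_k(r_k)-\ell_k(r^*)$, so its expected average is at most $\epsilon/4$. The failure event adds at most $3T\eta=\epsilon/4$ by Claim 1. The total is below $\epsilon$. □

### A.4 Proof of Lemma 3

Add the constants to a space that attains $W(\rho)$. The resulting space has dimension $k\le d+1$. For each $r$ it contains a function $v_r$ with $E_D|r-v_r|\le\rho$, and so $E_D|v_r|\le2$.

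Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $f_1,\dots,f_k$ be such a basis for the $L^1(D)$ norm. Every coordinate of $v_r$ is then at most $2$ in absolute value.

Let $U=\{z:\sum_i|f_i(z)|\le k/\rho\}$. By Markov's inequality, $D(U^c)\le\rho$. Put $g_i=(\rho/k)f_i\mathbf 1_U$, so that $|g_i|\le1$. Then $v_r\mathbf 1_U=\sum_iw_i(r)g_i$ with $\sum_i|w_i(r)|\le2k^2/\rho\le B$. Finally,
$$E_D|r-v_r\mathbf 1_U|\le E_D|r-v_r|+D(U^c)\le2\rho.\qquad\square$$

### A.5 Proof of Lemma 4

Put $\lambda=\beta u/T$. Let $V^\lambda$ and $Q^\lambda$ be the optimal regularized value functions for the reward $\lambda g$.

**Step 1: the exact response.** Returns of $g$ lie in $[-T,T]$. By Pinsker's inequality, a policy whose trajectory law from $s$ has divergence $\kappa$ from that of $\pi_{\rm ref}$ gains at most $T\sqrt{2\kappa}$ in expected return. Therefore
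$$0\le V^\lambda(s)-\lambda V_g(s)\le\max_{\kappa\ge0}\big(\lambda T\sqrt{2\kappa}-\beta\kappa\big)=\beta u^2/2.$$
Averaging over the next state gives the same bounds for $Q^\lambda-\lambda Q_g$.

The log ratio $x=\log(\pi_{\lambda g}/\pi_{\rm ref})=(Q^\lambda-V^\lambda)/\beta$ is thus within $u^2/2$ of $uA_g/T$. Since $|A_g|\le2T$, we get $|x|\le17u/8<1$. Using $|e^x-1-x|\le x^2$, we obtain
$$\Big|\frac{\pi_{\lambda g}}{\pi_{\rm ref}}-1-\frac uTA_g\Big|\le6u^2.\tag{6}$$
Also, $P^{\pi_{\rm ref}}\le e^{17uT/8}P^{\pi_{\lambda g}}\le2P^{\pi_{\lambda g}}$.

**Step 2: the solver's error.** By (2), $\mathrm{KL}(P^\pi\|P^{\pi_{\lambda g}})\le u^4$. Let $\zeta(s)=\sum_a|\pi(a|s)-\pi_{\lambda g}(a|s)|\in[0,2]$. The chain rule and Pinsker's inequality give $E_\pi\zeta(s_t)\le\sqrt2u^2$ for each $t$.

The two trajectory laws are within $u^2/\sqrt2$ in total variation, so $E_{\pi_{\lambda g}}\zeta(s_t)\le2\sqrt2u^2$. By Step 1, $E_{\pi_{\rm ref}}\zeta(s_t)\le6u^2$. Averaging over $t$ gives
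$$E_\nu\Big|\frac{\pi}{\pi_{\rm ref}}-\frac{\pi_{\lambda g}}{\pi_{\rm ref}}\Big|\le6u^2.$$
Add (6) and multiply by $T/u$. □

### A.6 Proof of Theorem 2

The parameters satisfy $u\le1/(4T)$ and $\delta=\beta u^4\le\epsilon/4$. Lemma 3, Lemma 4 and (4) give, for every $r\in\mathcal R$,
$$E_\nu|\hat A_r-A_r|\le4T\rho+12BTu=5T\rho.\tag{7}$$

The function $\bar\chi_{r,r'}(s_t,a_t)$ has conditional mean zero given the history up to $s_t$. Rewards from earlier turns and the baseline $V_{R-r}(s_t)$ therefore do not contribute to the mean of $\hat\mu$, and
$$E[\hat\mu(r,r')]=\mu(r,r'):=E_\nu[\chi_{r,r'}\,e_r].$$
Each sample is at most $2T$ in absolute value. Let $\eta=\epsilon/(12T)$. By Hoeffding's inequality, $M=O(\rho^{-2}\log(|\mathcal F|/\eta))$ rollouts estimate every $\mu(r,r')$ within $T\rho$, with probability at least $1-\eta$. Claim 2 turns this into the stated bound on $M$. We work on this event.

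Let $r^\circ\in\mathcal F$ be within $4\rho$ of $r^*$. Then $E_\nu|e_{r^\circ}|\le8T\rho$ by (4), so $\hat\mu(r^\circ,r')\le9T\rho$ for all $r'$. The selection rule gives $\mu(\hat r,r^\circ)\le10T\rho$.

Put $Y=\hat A_{r^\circ}-\hat A_{\hat r}$. Since $e_{\hat r}=e_{r^\circ}+A_{r^\circ}-A_{\hat r}$, inequality (7) gives $E_\nu|e_{\hat r}-Y|\le18T\rho$. Consequently,
$$\mu(\hat r,r^\circ)=E_\nu[\mathrm{sign}(Y)\,e_{\hat r}]\ge E_\nu|Y|-18T\rho\ge E_\nu|e_{\hat r}|-36T\rho.$$
Thus $E_\nu|e_{\hat r}|\le46T\rho$. By Claim 1, the expected gap is at most $\delta+92CT^2\rho+3T\eta\le\epsilon$. The algorithm makes $k+1\le d+2$ calls. □

### A.7 Proof of Theorem 3

Let $\rho=8\epsilon+8\sqrt{\beta\epsilon}$. We may assume that $d=W(\rho)\ge1$. Fix a learner, and set $N=\lceil10(M+1)^2/\epsilon\rceil$.

**Step 1: the environments.** Take $r\in\mathcal R$, signs $\xi\in\{\pm1\}^N$, and a function $h:\mathcal Z\to[-1,1]$ with $E_Dh=0$. Put $c=\langle r,h\rangle/2$. Since $\langle r,h\rangle=\langle r-\frac12,h\rangle$, we have $|c|\le1/4$. The environment has one prompt, and its states are histories.

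- Turn 1 has a single action. The feedback consists of a uniform identifier $x\in\{1,\dots,N\}$ and an independent summary $z_1\sim D$.
- At turn 2 the agent chooses $a\in\{\pm1\}$, with uniform reference policy. Let $\omega=a\xi_x$. The feedback is a summary $z_2$ with law $(1+\omega h/2)D$.
- The label is binary, with
$$P(R=1\mid\omega,z_2)=\frac12+\frac{\omega c}{1+\omega h(z_2)/2}.$$

The last expression lies in $[0,1]$, because the denominator is at least $1/2$. For $j\in\{0,1\}$, the joint law is
$$P(z_2=z,R=j\mid\omega)=D(z)\Big[\frac12+\omega\Big(\frac{h(z)}4+(2j-1)c\Big)\Big].\tag{8}$$
This formula has two consequences. First, if $\omega$ is uniform, then $z_2\sim D$ and $R$ is an independent fair bit. Second,
$$E[R\mid\omega]=\tfrac12+\omega c,\qquad E[r(z_2)\mid\omega]=E_Dr+\omega c.$$
So $e_r\equiv0$, the summary law is $D$, and the coverage is $2$. The environment therefore belongs to $\mathcal E(2,2)$. Its optimal value is
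$$J(\pi^*)=\tfrac12+\Gamma,\qquad\Gamma=\beta\log\cosh(c/\beta)\le\tfrac14.$$
For $v\ge0$ we have $\log\cosh v\ge0.4\min\{v^2,v\}$. Hence
$$\langle r,h\rangle>\rho\quad\Longrightarrow\quad\Gamma\ge0.4\min\{c^2/\beta,\,c\}>1.6\epsilon.\tag{9}$$

We call the case $h=0$ the *null environment*, and write $\pi_g^0$ for its optimal policy under the reward $g$. All these environments have the same states, actions and summary map.

In every experiment below, we append one rollout of the output $\hat\pi$ and call its label $R'$. Among the at most $M+1$ rollouts, an identifier repeats with probability at most $(M+1)^2/(2N)\le\epsilon/20$.

**Step 2: a direction that the learner neglects.** Let $q$ be any positive semidefinite quadratic form on $L^2(D)$. We claim that some $r\in\mathcal R$ and some $h$ as in Step 1 satisfy
$$\langle r,h\rangle>\rho,\qquad q(h)\le\frac{\mathrm{tr}\,q}{d}.\tag{10}$$
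Let $V$ be the span of the top $d-1$ eigenvectors of $q$. Since $\dim V<W(\rho)$, some $r\in\mathcal R$ has $L^1(D)$ distance greater than $\rho$ from $V+\mathbb R\mathbf 1$. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$, orthogonal to $V+\mathbb R\mathbf 1$, such that $\langle r,h\rangle>\rho$. Since $E_Dh^2\le1$, the value $q(h)$ is at most the $d$-th largest eigenvalue. That eigenvalue is at most $\mathrm{tr}\,q/d$.

For a turn-level reward $g$, let $g_{s,a}(z)$ be its value at turn 2 when the state is $s$, the action is $a$ and the feedback is $z$. Define
$$q_g(h)=E_s\sum_{a=\pm1}\langle g_{s,a},h\rangle^2.$$
The expectation is over the turn-2 state, whose law is the same in all our environments. Since $|g|\le1$, we have $\mathrm{tr}\,q_g\le2$.

**Step 3: proof of part (a).** Suppose that $n\le\delta^2d/8$. Run the learner in the null environment with the exact solver, and let $g_1,g_2,\dots$ be its calls. Apply (10) to $q=E\sum_iq_{g_i}$, whose trace is at most $2n$, and fix the resulting $r$ and $h$.

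Let $F$ be the event that some call has $q_{g_i}(h)>\delta^2$. In the null experiment, Markov's inequality gives
$$P(F)\le\frac{2n}{d\delta^2}\le\frac14.$$

Now consider the environment $(r,h,\xi)$. For every policy $\pi$, the value $J_g(\pi)$ differs from its null value by at most
$$\tfrac12E_s\max_a|\langle g_{s,a},h\rangle|\le\tfrac12\sqrt{q_g(h)}.$$
So $\pi_g^0$ is $\sqrt{q_g(h)}$-optimal for $g$. The following rule is therefore a valid $\delta$-solver: return $\pi_g^0$ if $q_g(h)\le\delta^2$, and return $\pi_g$ otherwise.

Use this solver, and draw $\xi$ uniformly at random. The gap is nonnegative and $J(\hat\pi)\le E_{\hat\pi}R$, so
$$E[J(\pi^*)-J(\hat\pi)]\ge E[X],\qquad X=\mathbf 1_{F^c}\big(\Gamma+\tfrac12-R'\big)\in\big[-\tfrac12,\tfrac34\big].$$

Consider a hybrid experiment with the same environment, in which the solver always returns $\pi_g^0$. It agrees with the actual experiment until $F$ occurs, and $X=0$ on $F$. Hence $X$ has the same law in both.

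In the hybrid experiment, the solver's answers do not depend on $\xi$. When an identifier $x$ appears for the first time, $\xi_x$ is independent of the past and of the chosen action. Then $\omega$ is conditionally uniform, and by (8) the rollout has exactly its null law. The hybrid and null experiments can thus be coupled until an identifier repeats, so their values of $E[X]$ differ by at most $\frac54\cdot\frac\epsilon{20}<0.1\epsilon$.

In the null experiment, $R'$ is a fair bit independent of $F$. There, (9) gives $E[X]=\Gamma P(F^c)>1.2\epsilon$. The expected gap in the actual experiment therefore exceeds $1.1\epsilon$ on average over $\xi$, and hence for some fixed $\xi$. This contradicts $\epsilon$-accuracy.

**Step 4: proof of part (b).** Suppose that $M+1\le4\beta^2\epsilon^2d$. Let $g_j$ be the reward whose optimal policy generates rollout $j$, including the appended rollout. Set $g_j=0$ when the learner supplies the actions or the policy itself. Apply (10) to $q=E\sum_jq_{g_j}$, with the expectation taken in the null experiment. This gives $r$ and $h$ with $\langle r,h\rangle>\rho$ and $q(h)\le2(M+1)/d$.

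In the environment $(r,h,\xi)$, consider a turn-2 state $s$ with identifier $x$. The log odds of $\pi_g(\cdot|s)$ and $\pi_g^0(\cdot|s)$ differ by
$$\Delta(s)=\frac{\xi_x}{2\beta}\langle g_{s,+1}+g_{s,-1},h\rangle.$$
A rollout thus depends on $\xi$ only through $\xi_x$. For uniform $\xi$, and until an identifier repeats, the experiment agrees with an idealized one that draws a new sign for every rollout.

Two Bernoulli laws whose log odds differ by $\Delta$ have KL divergence at most $\Delta^2/8$. Therefore
$$E_{s,\xi_x}\mathrm{KL}\big(\pi_g^0(\cdot|s)\,\|\,\pi_g(\cdot|s)\big)\le\frac{q_g(h)}{16\beta^2}.$$
If the action is drawn from $\pi_g^0$, then $\omega$ is uniform given $(s,a)$, and (8) gives the observed rollout its null law. By data processing, the same bound therefore holds for the divergence from a null rollout to an idealized rollout. Rollouts whose actions are supplied by the learner contribute zero.

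By the chain rule, the divergence from the null experiment to the idealized experiment is at most
$$\frac{q(h)}{16\beta^2}\le\frac{M+1}{8\beta^2d}\le\frac{\epsilon^2}2.$$
Pinsker's inequality and the bound on repeats give $E[R']\le\frac12+\frac\epsilon2+\frac\epsilon{20}$ in the actual experiment. By (9), the expected gap is at least $\Gamma-0.55\epsilon>\epsilon$ on average over $\xi$, and hence for some fixed $\xi$. This is again a contradiction. □

### A.8 Proofs of Corollaries 1 and 2

**Corollary 1.** Sufficiency follows from Theorems 1(a) and 2. For necessity, take $T=C=2$, $\beta=1$ and $\rho\le1$. With $\epsilon=(\rho/12)^2$, Theorem 1(b) gives $H_p(\rho)\le M+1$. With $\epsilon=(\rho/16)^2$, Theorem 3(a) and the monotonicity of $W_p$ give $W_p(\rho)\le8n/\delta^2$. □

**Corollary 2.** Each class has at most $2^p$ elements, so Theorem 1(a) gives the upper bounds.

For the lower bounds, let $\phi_S(z)=\prod_{i\in S}z_i$. For $|S|=2j+1$, the top Fourier coefficient of majority gives
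$$|\langle r_S,\phi_S\rangle|=\frac12\binom{2j}{j}4^{-j}\ge\frac1{\sqrt{8p}}\ge3\rho,\qquad\rho=\frac1{9\sqrt p}.$$
For the parity rewards, the inner product with $\phi_S$ is $1/2$, which equals $3\rho$ for $\rho=1/6$.

In either case, apply Lemma 3 with $d=W(\rho)$. For each of the $2^{p-1}$ odd sets $S$, the approximation of the reward has correlation at least $\rho$ in absolute value with $\phi_S$. So some $g_i$ has $|\langle g_i,\phi_S\rangle|\ge\rho/B$. Parseval's identity gives $2^{p-1}\rho^2/B^2\le d+1$, that is,
$$(d+1)^5\ge2^{p-3}\rho^4.$$
The stated values of $\epsilon$ satisfy $8\epsilon+8\sqrt{\beta\epsilon}\le16\sqrt\epsilon=\rho$. Theorem 3(a) now gives $n/\delta^2\ge2^{\Omega(p)}$, and therefore $n+1/\delta\ge2^{\Omega(p)}$. □

### A.9 Proof of Proposition 1

Fix $\theta_0$ and put $\pi=\pi_{r_{\theta_0}}$. By the envelope theorem, the gradients of the optimal regularized value functions at $\theta_0$ are the unregularized value functions of $\pi$ for the reward $\nabla r_{\theta_0}$. Hence $\nabla_\theta\log\pi_{r_\theta}=A^\pi_{\nabla r_{\theta_0}}/\beta$ at $\theta_0$.

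Now write
$$J(\pi_{r_\theta})=J_{r_{\theta_0}}(\pi_{r_\theta})+E_{\pi_{r_\theta}}[R-r_{\theta_0}(y)].$$
The first term is maximized at $\theta_0$, so its gradient vanishes there. By the policy gradient theorem, the gradient of the second term is
$$\frac1\beta\sum_tE_\pi\big[A^\pi_{R-r_{\theta_0}}(s_t,a_t)\,A^\pi_{\nabla r_{\theta_0}}(s_t,a_t)\big]=-\nabla_\theta\mathcal L(\theta_0;\pi).\qquad\square$$

## B LIMITATIONS

The characterizations hold up to polynomial factors, and we do not determine the exact exponents. The upper bounds count rollouts and solver calls. They search over a net of the class and need not be computationally efficient.

Theorem 3 is a worst-case statement about black-box lower levels. It does not apply if the learner can inspect enough of the solver's training data to see intermediate states repeat. It also does not apply to subfamilies of environments with extra structure, such as a given small policy class that contains $\pi^*$.

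The log-ratio rewards used by PRIME and BARS carry structure of this kind. If $r^*=\log(\pi_\theta/\pi_{\rm ref})$ satisfies Assumption 1, then by Lemma 1, $\pi_\theta$ is itself the optimal policy for KL coefficient $1$. Such a class must therefore represent the whole policy, and our hard environments do not respect this normalization. Theorem 3 concerns the setting in which the reward is meant to be simpler than the policy it induces.
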